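\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Long Steps Over a Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We accelerate the Cauchy-Simplex of Chok and Vasil, an iteration for minimizing a smooth convex function over the probability simplex, without adding momentum. Its linear scheme cannot beat the rate $1/T$ while the learning rate is kept small enough to preserve positivity. We show that if negative weights are instead set to zero, a fixed schedule of long steps gives the rate $\mathcal{O}(T^{-1.075})$, and no weight used by an optimal solution is ever removed. For its exponential scheme, which after normalization is exponentiated gradient descent, we introduce a backtracking search over whole blocks of steps. This gives the rate $\mathcal{O}(T^{-1.166})$, where $T$ also counts rejected steps. Both bounds depend polylogarithmically on the dimension and need smoothness only in the $\ell_1$ norm.
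\end{abstract}

\noindent\textbf{Keywords:} Simplex, Multiplicative Updates, Learning Rate, Relative Entropy, Acceleration

\section{Introduction}
Mixture estimation, portfolio selection, boosting and projection onto convex hulls all ask for the best probability vector. Their common form is
\begin{equation}\label{eq:problem}
\min_{w\in\Delta^n}f(w),\qquad \Delta^n=\Big\{w\in\mathbb{R}^n\ \Big|\ \sum_iw_i=1,\ w_i\ge0\Big\},\qquad n\ge2.
\end{equation}
We assume that $f$ is convex and differentiable on $\mathbb{R}^n$, with
\begin{equation}\label{eq:smooth}
\|\nabla f(w)-\nabla f(z)\|_\infty\le L\|w-z\|_1 .
\end{equation}
A gradient that is $L$-Lipschitz in the Euclidean norm satisfies (\ref{eq:smooth}) with the same $L$. Throughout, $w^*$ is an arbitrary solution of (\ref{eq:problem}).

\citet{CV} introduced the Cauchy-Simplex flow for this problem and proved that $f(w^T)-f(w^*)\le\log(n)/T$ from the uniform vector. Their theorem for its discretization has the bound $\log(n)/\sum_{t<T}\eta_t$, with learning rates $\eta_t<1/L$. This is never smaller than $L\log(n)/T$.

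We prove that bounds of the same form survive when the average learning rate grows like a power of $T$. The resulting rates are $\mathcal{O}(T^{-1.075})$ for the linear scheme (Theorem \ref{thm:lin}) and $\mathcal{O}(T^{-1.166})$ for the exponential scheme (Theorem \ref{thm:exp}).

Section \ref{sec:prev} reviews the known rates. Section \ref{sec:alg} constructs the learning rates, and Section \ref{sec:conv} gives the convergence theorems. Section \ref{sec:app} applies them to convex hulls. The longer proofs are in the appendix.

\section{Previous Works}\label{sec:prev}
Two lines of work meet here: multiplicative updates on the simplex, and acceleration by long steps.

\textit{The Cauchy-Simplex} \citep{CV} has the linear scheme
\begin{equation}\label{eq:cs}
w_i^{t+1}=w_i^t(1-\eta_tv_i^t),\qquad v^t=\nabla f(w^t)-\big(w^t\cdot\nabla f(w^t)\big)\one,\qquad \eta_t<\eta^{t,\max}=\frac1{\max_iv_i^t},
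\end{equation}
and an exponential scheme with $e^{-\eta_tv_i^t}$ in place of $1-\eta_tv_i^t$. The linear factor also appears in the Prod algorithm of \citet{CMS}. The discrete theorem of Chok and Vasil carries one more condition on $\eta_t$, and we do not use that theorem.\footnote{With $\gamma=\eta_t/\eta^{t,\max}$, the condition bounds $\gamma^{-2}\log(e^{-\gamma}/(1-\gamma))=\frac12+\frac\gamma3+\cdots$ by a quantity that is at most $\frac12$, so as printed it cannot be met. Lemma \ref{lem:warm} gives a $1/T$ bound without it.} For the related geodesic step on the sphere, \citet{BMV} prove a global $\mathcal{O}(1/T)$ rate.

\textit{Exponentiated gradient descent} \citep{KW} is the normalized exponential scheme. With $\eta_t=1/L$ it has the rate $L\log(n)/T$, even when $f$ is only smooth relative to the entropy \citep{BBT,LFN}. On that larger class no deterministic first-order method beats $1/T$ in high dimension \citep{AO}, so an assumption such as (\ref{eq:smooth}) is necessary for us. We know of no published worst-case bound better than $1/T$ for either scheme under (\ref{eq:smooth}).

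\textit{Silver step sizes} \citep{AP} give Euclidean gradient descent the rate $\mathcal{O}(T^{-p})$, where
\[
\rho=1+\sqrt2,\qquad p=\log_2\rho=1.2715\ldots
\]
This exponent is optimal for predetermined steps \citep{YL}. \citet{ZJ} and \citet{GSW} give rules for joining schedules, and \citet{ZLDC} repeat silver blocks of growing order. The silver rate extends to projected gradient descent \citep{BA}, in terms of the Euclidean Lipschitz constant, which can be $n$ times our $L$. A Riemannian extension \citep{PRSB} needs a form of geodesic convexity, which the lift of $f$ to the sphere generally lacks.

\textit{Momentum methods} combine several sequences of points and reach $\mathcal{O}(L\log(n)/T^2)$ \citep{N05}. They remain faster than the methods below. Our question is how fast the Cauchy-Simplex iteration itself can be.

\section{The Main Algorithm}\label{sec:alg}
With $v^t$ as in (\ref{eq:cs}) and $x^t=\eta_tv^t$, we study
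\begin{equation}\label{eq:schemes}
w_i^{t+1}=\frac{w_i^t(1-x_i^t)_+}{Z_t}\quad\text{(linear)},\qquad\qquad
w_i^{t+1}=\frac{w_i^te^{-x_i^t}}{Z_t}\quad\text{(exponential)},
\end{equation}
where $Z_t$ makes the weights sum to one. Since $w^t\cdot x^t=0$, both schemes have $Z_t\ge1$ and $w_i^{t+1}\le w_i^te^{-x_i^t}$.

\begin{remark}
When $\eta_t\le\eta^{t,\max}$, the linear scheme has $Z_t=1$ and is exactly the update in (\ref{eq:cs}). For any $\eta_t$, a step costs one gradient and $\mathcal{O}(n)$ arithmetic operations.
\end{remark}

Replacing $f$ by $f/(16L)$, \emph{we take $L=1/16$ in the algorithms and their analysis}. For the original $f$, this multiplies all learning rates by $1/(16L)$. We write
\[
g^t=\nabla f(w^t),\quad f_t=f(w^t),\quad \delta_t=f_t-f(w^*),\quad V_t=\E_{w^t}(v^t)^2,\quad q_t=\eta_t^2V_t,
\]
where $\E_wy=\sum_iw_iy_i$ and operations on vectors are componentwise. The relative entropy is $D(z|w)=\E_z\log(z/w)$, and $d(w,z)=\|\sqrt w-\sqrt z\|_2$. An unmarked norm is the maximum norm, and $\|\cdot\|_S$ is its restriction to the support $S$ of $w^*$. The sign $\lesssim$ hides an absolute constant.

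We use the standard consequence of convexity and (\ref{eq:smooth}) \citep[Theorem 2.1.5]{N18}:
\begin{equation}\label{eq:coco}
f(z)\ge f(w)+\nabla f(w)\cdot(z-w)+8\|\nabla f(z)-\nabla f(w)\|^2 .
\end{equation}
Note also that any two gradients on $\Delta^n$ differ by at most $1/8$.

\subsection{Motivating Derivation}
Give step $t$ of the exponential scheme the \emph{cost} $c_t=\log Z_t$, and define the \emph{surplus} of the steps $a\le t<b$ by
\begin{equation}\label{eq:surplus}
\Sigma[a,b)=\sum_{a\le t<b}\big(\eta_t(f_t-f_b)-c_t\big).
\end{equation}
For $z\in\Delta^n$ we have $D(z|w^t)-D(z|w^{t+1})=\eta_tg^t\cdot(w^t-z)-c_t$. Summing and using convexity gives
\begin{equation}\label{eq:evi}
\Big(\sum_{a\le t<b}\eta_t\Big)\big(f_b-f(z)\big)+D(z|w^b)-D(z|w^a)\le-\Sigma[a,b).
\end{equation}
A run with nonnegative surplus thus obeys the same bound as the flow, however long its steps are. Moreover, the surplus can be computed from the run. Our plan is to collect surplus with short steps and spend it on long ones.

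\subsection{On the Learning Rate}
The positive part in (\ref{eq:schemes}) cannot be avoided by a clever choice of learning rates below $\eta^{t,\max}$.

\begin{claim}\label{clm:lower}
For $T\ge1$ and $L>0$, let $f(w)=L(w_3+w_2/(6T))$ on $\Delta^3$. From the uniform vector, any learning rates $0<\eta_t\le\eta^{t,\max}$ give $f(w^T)-f(w^*)\ge L/(27T)$.
\end{claim}
\begin{proof}
Here $f_{t+1}=f_t-\eta_tV_t$, so $w^t\cdot g^t=f_t\le f_0\le L/2$ and $\eta^{t,\max}\le2/L$. Hence $w_2^T\ge\frac13(1-\frac1{3T})^T\ge\frac29$, while $f(w^*)=0$.
\end{proof}

Fix an integer $K\ge0$ and put $\eps_k=\frac1{100}(\frac23)^{K-k}$ for $0\le k\le K$. Starting from $B_0=(1)$ and $H_0=1$, define sequences of learning rates by
\begin{equation}\label{eq:block}
\mu_k=(\sqrt2-1-\eps_k)H_k,\qquad B_{k+1}=(B_k,\mu_k,B_k),\qquad H_{k+1}=(\rho-\eps_k)H_k .
\end{equation}
We call $B_K$ the \emph{block of order $K$}. It has $N=2^{K+1}-1$ steps, each of size at least $0.4$. Their total $H=H_K$ lies in $[0.99\rho^K,\rho^K]$. Counting from zero, the even steps have size one and the odd steps are the $\mu_k$.

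\subsection{Connections to Previous Methods}
Recursion (\ref{eq:block}) is a damped form of the silver recursion. The surplus and the joining argument of Lemma \ref{lem:join} adapt the Euclidean certificates of \citet{AP}, \citet{ZJ} and \citet{GSW}. Those certificates use the symmetry of the squared distance. We replace it by an approximate symmetry, which holds while no weight of significant size grows quickly.

Two further difficulties have no Euclidean counterpart. A small weight may grow quickly and spoil a block. We show that this forces a later decrease of $f$, so it happens rarely. Also, the linear scheme does not satisfy (\ref{eq:evi}), because it loses about $(x_i^t)^2/2$ in $\log w_i$ at every step. We bound the total loss by summation by parts over many blocks.

\subsection{The Algorithm}
Both methods start from the uniform vector. When stopped, they return the current $w$, which is the endpoint of a block. The variable $A$ is the sum of the learning rates that lead to $w$.

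\begin{algorithm}[h]
\caption{Linear scheme with a fixed schedule}\label{alg:lin}
\begin{algorithmic}
\REQUIRE an integer $M\ge1$
\STATE $w\gets(1/n,\dots,1/n)$, \ $A\gets0$
\FOR{epoch $K=0,1,2,\dots$}
\STATE Repeat $6^KM$ times: run the block of order $K$ from $w$; \ $w\gets$ its endpoint; \ $A\gets A+H$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Exponential scheme with block backtracking}\label{alg:exp}
\begin{algorithmic}
\STATE $w\gets(1/n,\dots,1/n)$, \ $A\gets0$, \ $K\gets0$
\LOOP
\STATE Run the block of order $K$ from $w$, and compute its surplus $\Sigma$
\IF{$\Sigma\ge-(A+H)^{-3}$}
\STATE $w\gets$ its endpoint; \ $A\gets A+H$; \ $K\gets K+1$ \qquad (Accept)
\ELSE
\STATE $K\gets K-1$ \qquad (Reject)
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A block of order zero is always accepted, by (\ref{eq:unit}) in the appendix.

\section{Convergence Proof}\label{sec:conv}
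We first state what a single block achieves. For the linear scheme, in a block of order $K$, we define the cost by $c_t=\frac12(1+\eps_0)q_t$ and the surplus by (\ref{eq:surplus}). For the exponential scheme we need the decrease offered by a proximal step of length $\tau$,
\[
P_\tau(w)=f(w)-\min_{z\in\Delta^n}\Big\{f(z)+\frac1\tau D(z|w)\Big\}.
\]

\begin{theorem}[One Block]\label{thm:block}
Let $L=1/16$, and run the block of order $K$ from a point $w^0\in\Delta^n$.

(a) For the exponential scheme with $w^0$ positive, let $\beta=10^{-9}\rho^{-2K}$, $0<\xi\le16^{-K-1}\beta$ and $\tau=\beta^{-1/2}\log(1/\xi)$. If $P_\tau(w^0)\le\beta$, then $\Sigma[0,N)\ge-16^{K+1}\xi$.

(b) For the linear scheme, let $0<\beta\le10^{-9}\rho^{-3K}$. Suppose that $\delta_0\le\beta$, and that $v_i^t\le3/2$ whenever $w_i^t>0$. Then $h=f_0-f_N$ is nonnegative and, with sums over $0\le t<N$,
\begin{gather}
HV_N\lesssim h,\qquad d(w^0,w^N)^2\lesssim Hh,\qquad \sum q_t\lesssim H^{3/2}h,\qquad \sum\eta_t\delta_t\ge H\delta_N,\label{eq:b1}\\
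\sum\eta_t\|v^t-v^0\|^2\lesssim Hh+H^3\beta^2,\qquad \sum\eta_t\|v^t\|_S^2\le128H\beta.\label{eq:b2}
\end{gather}
\end{theorem}
Appendix \ref{app:block} contains the proof. Part (a) does not need $w^0$ to be nearly optimal. It only needs little progress to be available nearby, and this lets us count the rejections.

\begin{theorem}[Convergence of Exponential Scheme]\label{thm:exp}
Let $f$ be convex and satisfy (\ref{eq:smooth}), and let $\kappa=3p/(p+2)=1.16600\ldots$ After $T\ge1$ steps of Algorithm \ref{alg:exp}, rejected steps included, its output satisfies
\[
f(w)-f(w^*)\ \le\ \frac{2+\log n}{\sum_t\eta_t}\ \lesssim\ \frac{L\log(n)\,\log^{\kappa-1}(nT)}{T^{\kappa}},
\]
where the sum is over the accepted steps. Each step uses one value and one gradient of $f$.
\end{theorem}

\begin{proof}
Let $w_{(j)}$, $\delta_{(j)}$ and $A_j$ be the point, its gap and the total after the $j$th accepted block. Put $H_{(j)}=A_j-A_{j-1}\ge1$. By (\ref{eq:evi}),
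\begin{equation}\label{eq:acc}
H_{(j)}\big(f(w_{(j)})-f(z)\big)+D(z|w_{(j)})-D(z|w_{(j-1)})\le A_j^{-3}.
\end{equation}
Taking $z=w_{(j-1)}$ gives $\delta_{(j)}\le\delta_{(j-1)}+A_j^{-3}$. Taking $z=w^*$ then shows that $A_j\delta_{(j)}+D(w^*|w_{(j)})$ increases by at most $(A_{j-1}+1)A_j^{-3}\le j^{-2}$ in block $j$. It starts at no more than $\log n$, which proves the first inequality.

The corrected gap $\hat\delta_j=\delta_{(j)}+\sum_{i>j}A_i^{-3}$ is nonnegative, nonincreasing, and at most $(3+\log n)/A_j$. For $j<i\le l$ we have $\delta_{(i)}-A_i^{-3}\ge\hat\delta_l-\hat\delta_j+\delta_{(j)}$. Summing (\ref{eq:acc}) over these $i$ and optimizing over $z$ gives
\begin{equation}\label{eq:drop}
\hat\delta_j-\hat\delta_l\ge P_\tau(w_{(j)})\qquad\text{whenever }A_l-A_j\ge\tau.
\end{equation}

Let $A\ge1$ be the total after $T$ steps, and $\lambda=\log(nA)$. Suppose order $K\ge1$ has been rejected $R\ge1$ times. A block of order $K-1$ is accepted before the first of these rejections and between any two of them. In particular $\rho^K\le3A$. Apply Theorem \ref{thm:block}(a) with $\xi=16^{-K-1}\min\{\beta,(4A)^{-3}\}$, so that $\tau\lesssim\lambda\rho^K$. It shows that $P_\tau(w)>\beta$ at each of the $R$ rejections.

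By (\ref{eq:drop}), $\hat\delta$ therefore falls by more than $\beta$ between rejections $i$ and $i+s$, where $s=\lceil\tau/(0.99\rho^{K-1})\rceil\lesssim\lambda$. At rejection $\lceil R/2\rceil$ we have $\hat\delta\lesssim\lambda/(R\rho^K)$. Hence either $R\le8s$ or $R\beta/s\lesssim\lambda/(R\rho^K)$. In both cases
\[
R\lesssim\lambda\rho^{K/2}.
\]

Let $n_K$ count the accepted blocks of order $K$. The order moves by one at a time, so $n_K$ exceeds the number of rejections of order $K+1$ by at most one. Thus $n_K\lesssim\min\{\lambda\rho^{K/2},A\rho^{-K}\}$. For the same reason, there are at most $n_K$ rejected or unfinished blocks of order $K+1$. Since $2=\rho^{1/p}$, splitting the following sum at $\rho^K=(A/\lambda)^{2/3}$ gives
\[
T\lesssim\sum_{K\ge0}2^K\min\{\lambda\rho^{K/2},A\rho^{-K}\}\lesssim\lambda\,(A/\lambda)^{\frac13+\frac2{3p}}=\lambda\,(A/\lambda)^{1/\kappa}.
\]
Either $A\ge T^2$ or $\lambda\lesssim\log(nT)$. In both cases $T^\kappa\lesssim A\log^{\kappa-1}(nT)$, and undoing the scaling of $f$ finishes the proof.
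\end{proof}

\begin{theorem}[Convergence of Linear Scheme]\label{thm:lin}
There is an absolute constant $C_0$ with the following property. Let $f$ be convex and satisfy (\ref{eq:smooth}), let $w^0$ be uniform, and let
\[
\Lambda\ge1+\log n+\log\Big(1+\frac{f(w^0)-f(w^*)}L\Big),\qquad M=\lceil C_0\Lambda^2\rceil,\qquad \kappa'=\frac{\log(6\rho)}{\log12}=1.0757\ldots
\]
After $T\ge M$ steps of Algorithm \ref{alg:lin}, its output satisfies
\[
f(w)-f(w^*)\ \le\ \frac{4\Lambda}{\sum_t\eta_t}\ \lesssim\ \frac{L\,\Lambda^{2\kappa'-1}}{T^{\kappa'}},
\]
where the sum is over the completed blocks. No index in the support of an optimal solution is ever set to zero.
\end{theorem}
Appendix \ref{app:lin} contains the proof. Since $f(w^0)-f(w^*)\le\max_i(-v_i^0)$, the first gradient supplies a valid $\Lambda$.

\section{Applications}\label{sec:app}
\subsection{Projection onto the Convex Hull}
Let $a_1,\dots,a_n$ lie in the Euclidean ball of radius $R$ about the origin, and let $y^*$ be the projection of a point $y$ onto their convex hull. The function $f(w)=\|\sum_iw_ia_i-y\|_2^2$ satisfies (\ref{eq:smooth}) with $L=2R^2$, whereas its Euclidean constant can be $2nR^2$. Optimality of $y^*$ gives $\|\sum_iw_ia_i-y^*\|_2^2\le f(w)-f(w^*)$. After $T$ steps, Algorithm \ref{alg:exp} therefore achieves
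\[
\Big\|\sum_iw_ia_i-y^*\Big\|_2\lesssim R\,\Big(\frac{\log(nT)}T\Big)^{\kappa/2},\qquad \kappa/2=0.583\ldots
\]
The $1/T$ theory gives the exponent $1/2$ here.

\section{Conclusion}
The rate $1/T$ of the Cauchy-Simplex comes from the restrictions on its learning rate. Once they are lifted, both schemes converge polynomially faster, with polylogarithmic dependence on the dimension. Our guarantees concern the endpoints of blocks, and $f$ may rise inside a block. The constants are large and have not been optimized. We do not know whether either exponent is the best possible.

\appendix
\section{Convergence Proofs}
For consecutive steps $a\le t<b$ in a block, put $X=\sum x^t$, $Q=\sum q_t$, and
\[
I=X\cdot w^a+\sum c_t,\qquad J=-X\cdot w^b-\sum c_t .
\]
For the exponential scheme, $I=D(w^a|w^b)$ and $J=D(w^b|w^a)$. In both schemes $x^t\cdot z=\eta_tg^t\cdot(z-w^t)$ for $z\in\Delta^n$, so (\ref{eq:coco}) gives
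\begin{equation}\label{eq:IJ}
J\ge\Sigma[a,b),\qquad I+8\sum\eta_t\|g^t-g^a\|^2+\sum\big(\eta_t(f_t-f_a)-c_t\big)\le0 .
\end{equation}

\subsection{Elementary Bounds}
\begin{lemma}\label{lem:static}
Let $w,w'\in\Delta^n$ have values $f,f'$, gradients $g,g'$, centered gradients $v,v'$ and variances $V,V'$. With $d=d(w,w')$,
\begin{gather}
\|v-v'+(f-f')\one\|\le2\|g-g'\|,\label{eq:center}\\
\|v-v'\|^2\lesssim d\big(\sqrt V+\sqrt{V'}\big)+d^4+(f-f')^2.\label{eq:static}
\end{gather}
\end{lemma}
\begin{proof}
By convexity, $(g\cdot w-f)-(g'\cdot w'-f')$ lies between $(g-g')\cdot w'$ and $(g-g')\cdot w$. This gives (\ref{eq:center}). Next, $|w-w'|=2\min(\sqrt w,\sqrt{w'})\,|\sqrt w-\sqrt{w'}|+(\sqrt w-\sqrt{w'})^2$. By (\ref{eq:coco}) and Cauchy-Schwarz,
\[
16\|g-g'\|^2\le(v-v')\cdot(w-w')\le2d\big(\sqrt V+\sqrt{V'}\big)+\|v-v'\|d^2 .
\]
Insert this in $\|v-v'\|^2\le8\|g-g'\|^2+2(f-f')^2$, and use $2\|v-v'\|d^2\le\|v-v'\|^2+d^4$.
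\end{proof}

The next lemma stands in for relative entropy in the linear scheme.

\begin{lemma}\label{lem:scalar}
Let $x_0,\dots,x_{m-1}$ be real numbers whose negative parts sum to at most $\gamma\le1/100$. Put $X_t=\sum_{j<t}x_j$, $\pi_t=\prod_{j<t}(1-x_j)_+$, $S_1=\sum\pi_tx_t$, $S_2=\sum\pi_tx_t^2$ and $\alpha=1-5\gamma$. Then $S_1\ge X_m\pi_m$, and
\begin{gather}
X_m(1+\alpha\pi_m)-(1+\alpha)S_1+(1+2\gamma)S_2\ge0,\label{eq:sA}\\
X_m-S_1+\tfrac12(1+3\gamma)S_2\ge\tfrac1{24}(1-\pi_m)^2.\label{eq:sB}
\end{gather}
\end{lemma}
\begin{proof}
We have $-\gamma\le X_t\le X_m+\gamma$, $\sum(x_t)_+\le X_m+\gamma$, and
\begin{equation}\label{eq:S1}
S_1=1-\pi_m+\sum\pi_t(x_t-1)_+ .
\end{equation}
Let $\chi(X)=1-(1+X)e^{-X}=\int_0^Xse^{-s}\,ds$, which lies in $[0,1]$ for $X\ge-1$. The numbers $\theta_t=\pi_te^{X_t}\in[0,1]$ are nonincreasing. Put $u_t=1-\pi_t(1+X_t)=1-\theta_t+\theta_t\chi(X_t)$. Then
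\[
0\le u_t-\chi(X_t)\le1-\theta_m\le u_m,\qquad S_1-X_m\pi_m\ge u_m\ge\chi(X_m)\ge0 .
\]
Also $X_{t+1}\pi_{t+1}\ge X_{t+1}\pi_t(1-x_t)$, because $x_t>1$ forces $X_{t+1}>0$. Expanding this gives
\[
X_{t+1}(1+\pi_{t+1})-X_t(1+\pi_t)-2\pi_tx_t+\pi_tx_t^2\ge x_tu_t .
\]
Sum over $t$, use $\sum x_tu_t\ge\sum x_t\chi(X_t)-\gamma u_m$, and add $5\gamma(S_1-X_m\pi_m)\ge5\gamma u_m$. This reduces (\ref{eq:sA}) to
\begin{equation}\label{eq:riem}
\sum x_t\chi(X_t)\ge-4\gamma\chi(X_m)-2\gamma S_2 .
\end{equation}
If $X_m\ge\gamma$, then $\chi(X_t)\le\max\{\chi(-\gamma),\chi(2X_m)\}\le4\chi(X_m)$ by the integral formula, and (\ref{eq:riem}) follows. If $X_m<\gamma$, then $\pi_t\ge1-2\gamma\ge\frac12$, and all $X_t$ lie in $[-\gamma,2\gamma]$, where $|\chi'|\le2\gamma$. Hence
\[
\sum x_t\chi(X_t)\ge\int_0^{X_m}\chi-\gamma\sum x_t^2\ge-\gamma\chi(X_m)-2\gamma S_2 .
\]

For (\ref{eq:sB}), telescoping gives $e^{-X_m}-\pi_m=\sum\pi_t\big(e^{-x_t}-(1-x_t)_+\big)e^{X_{t+1}-X_m}$. With (\ref{eq:S1}), this yields
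\[
0\le e^{-X_m}-\pi_m\le e^{-X_m}-1+S_1\le e^\gamma\sum\pi_t(e^{-x_t}-1+x_t)\le\tfrac12e^{2\gamma}S_2 .
\]
Therefore $X_m-S_1+\frac12e^{2\gamma}S_2\ge X_m-1+e^{-X_m}\ge\frac13\min(1,X_m^2)$. If $X_m\ge\gamma$, then $0\le1-\pi_m\le\min(1,2X_m)$. Otherwise $|1-\pi_m|\le2|X_m|+S_2$ and $S_2\le e^\gamma(3\gamma)^2\le\gamma$. In both cases $(1-\pi_m)^2\le8\min(1,X_m^2)+2\gamma S_2$, and (\ref{eq:sB}) follows.
\end{proof}

\subsection{Approximate Symmetry}
Consider a block of order $K$ that starts at $w^0$. Put $\gamma_k=\eps_k/12$ for the exponential scheme and $\gamma_k=\eps_0/12$ for the linear scheme. We call an initial run of its steps \emph{controlled} if there are numbers $G_t\ge0$, a vector $\nu\ge0$ and a number $0\le\xi\le\gamma_0$ such that:
\begin{itemize}
\item[(C1)] $v_i^t\ge-G_t-\nu_i$ for every index $i$ and every step $t$ of the run;
\item[(C2)] $\sum_{i:\nu_i>0}w_i^0e^{2H\nu_i}\le\xi$, and for the linear scheme $\nu=0$ and $\xi=0$;
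\item[(C3)] for $k\le K$, any interval of the run with $\sum\eta_t\le\rho^{k+1}$ has $\sum\eta_tG_t\le\gamma_k$.
\end{itemize}
Indices with $\nu_i>0$ are \emph{exceptional}. They may grow quickly but carry little weight. Indeed, every iterate of a controlled run, including its endpoint, satisfies
\begin{equation}\label{eq:exc}
w_i^t\le w_i^0e^{\gamma_K+H\nu_i},\qquad\sum_{i:\nu_i>0}w_i^te^{2\gamma_K+H\nu_i}\le2\xi .
\end{equation}

\begin{lemma}\label{lem:sym}
Let $[a,b)$ be an interval of a controlled run with $\sum\eta_t\le\rho^{k+1}$, where $k\le K$.
\begin{itemize}
\item[(i)] $I\ge0$ and $I\ge(1-\eps_k)J-2\xi$. For the linear scheme, also $I\ge\frac1{96}d(w^a,w^b)^2+\frac14\eps_0Q$.
\item[(ii)] Its steps have $c_t\le\frac12(1+\eps_k)q_t+2\xi$ and $\|w^{t+1}-w^t\|_1\le\min\{2\sqrt{q_t},4\gamma_k\}+4\xi$.
\item[(iii)] Its steps of size one have $f_t-f_{t+1}-c_t\ge\frac12(1-6\eps_0)V_{t+1}-2\xi$.
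\end{itemize}
For the linear scheme, (iii) assumes that $v_i^t\le3/2$ whenever $w_i^t>0$.
\end{lemma}
\begin{proof}
(i) Write $\gamma=\gamma_k$. For the exponential scheme let $r=w^b/w^a\le e^{\gamma+H\nu}$. Then $J=\E_{w^a}(r\log r-r+1)$ and $I=\E_{w^a}(r-1-\log r)$. Comparing second derivatives shows that $r\log r-r+1\le e^\gamma(r-1-\log r)$ for $r\le e^\gamma$. An index with $r_i>e^\gamma$ is exceptional and contributes at most $w_i^br_i$ to $J$. Hence $J\le e^\gamma I+2\xi$ by (\ref{eq:exc}).

For the linear scheme, apply Lemma \ref{lem:scalar} to each index and average under $w^a$. The iterates are $w^a\pi_t/\E_{w^a}\pi_t$, and $1\le\E_{w^a}\pi_t\le e^\gamma$. Thus $\E_{w^a}S_1=0$ and $\E_{w^a}S_2\le e^\gamma Q$. The inequality $S_1\ge X_m\pi_m$ gives $-X\cdot w^b\ge0$, and then (\ref{eq:sA}) gives
\[
X\cdot w^a\ge(1-5\gamma)(-X\cdot w^b)-(1+2\gamma)e^\gamma Q .
\]
As $\sum c_t=\frac12(1+12\gamma)Q$, this implies $I\ge(1-5\gamma)J$. Normalizing a vector at most doubles its Euclidean distance to a unit vector, so $d(w^a,w^b)^2\le4\E_{w^a}(1-\sqrt{\pi_m})^2\le4\E_{w^a}(1-\pi_m)^2$. Now (\ref{eq:sB}) gives the last claim of (i). In particular $I\ge0$, so the factor $1-5\gamma$ may be lowered to $1-\eps_k$.

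(ii) The first bound is immediate for the linear scheme. For the exponential scheme, $c_t\le\E_{w^t}(e^{-x^t}-1+x^t)$. The integrand is at most $\frac12e^\gamma(x_i^t)^2$ where $x_i^t\ge-\gamma$. The other indices are exceptional and contribute at most $2\xi$. For the second bound, $\|w^{t+1}-w^t\|_1\le2\E_{w^t}(e^{-x^t}-1)_+$. Away from exceptional indices the integrand is at most $2(x_i^t)_-\le2\gamma$, and $\E_{w^t}(x^t)_-\le\frac12\sqrt{q_t}$.

(iii) Write $w,w',x,Z$ for $w^t,w^{t+1},x^t,Z_t$. Put $\gamma=\gamma_0$ and $\zeta=g^{t+1}-g^t$. By (ii) with $k=0$, $\|\zeta\|\le\gamma$. By (\ref{eq:coco}),
\begin{equation}\label{eq:one}
f_t-f_{t+1}\ge(x+\zeta)\cdot(w-w')+8\|\zeta\|^2 .
\end{equation}
For the exponential scheme, let $y=\log(w/w')=x+c_t\one$ and $\varphi(s)=e^s-1-s$. Since $\E_{w'}e^y=1$, (\ref{eq:one}) and Taylor's theorem give
\begin{equation}\label{eq:unit}
f_t-f_{t+1}-c_t\ge\E_{w'}\big[\varphi(y)+\zeta\varphi'(y)+8\zeta^2e^y\big]\ge\E_{w'}\varphi(y+\zeta)\ge0 .
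\end{equation}
This uses only $\|\zeta\|\le1/8$, so it holds for every step of size one, controlled or not. We have $\varphi(s)\ge\frac12e^{-2\gamma}s^2$ for $s\ge-2\gamma$. If $s=y_i+\zeta_i<-2\gamma$, then $i$ is exceptional and $\frac12s^2\le e^{2\gamma+\nu_i}$. Finally, $y+\zeta$ differs from $g^{t+1}$ by a constant, so $\E_{w'}(y+\zeta)^2\ge V_{t+1}$. This proves (iii) for the exponential scheme.

For the linear scheme, $Z(w-w')=w(\min(x,1)+Z-1)$ and $0\le Z-1=\E_w(x-1)_+\le V_t/4$. So (\ref{eq:one}) gives
\[
Z(f_t-f_{t+1})\ge\E_w\big[(x+\zeta)\min(x,1)+8\zeta^2\big]-\gamma V_t/4 .
\]
For $-\gamma\le x\le\frac32$, the bracket is at least
\[
\Big(\frac12+\eps_0\Big)x^2+\frac{1-4\eps_0}{2(1+\gamma)}(1-x)_+(x+\zeta)^2 .
\]
Indeed, for $x\le1$ it equals $\frac12x^2+\frac12(x+\zeta)^2+\frac{15}2\zeta^2$, and $x^2\le2(x+\zeta)^2+2\zeta^2$. For $1<x\le\frac32$ it is at least $x-\gamma\ge0.51x^2$. We conclude using $\E_w(1-x)_+(x+\zeta)^2\ge V_{t+1}$, $Z\le1+\gamma$ and $\gamma=\eps_0/12$.
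\end{proof}

\subsection{Progress Bound}
\begin{lemma}\label{lem:join}
Under the assumptions of Lemma \ref{lem:sym}, every copy $[a,b)$ of $B_k$ in a controlled run satisfies
\[
\Sigma[a,b)\ge\tfrac12(1-6\eps_k)H_k^2V_b-2\cdot16^k\xi .
\]
\end{lemma}
\begin{proof}
The case $k=0$ is Lemma \ref{lem:sym}(iii). Let $[a,b)$ be a copy of $B_{k+1}$ whose middle step $\mu_k$ is taken at time $m$. Write $\Sigma'=\Sigma[a,m)$, $\Sigma''=\Sigma[m+1,b)$ and $h=f_m-f_b$. Also write $\eps=\eps_k$, $\alpha=1-\eps$ and $r=\mu_k/H_k$. On $[m,b)$, (\ref{eq:IJ}) gives
\[
J\ge\mu_kh+\Sigma''-c_m,\qquad I\le H_kh-(\Sigma''-c_m).
\]
By Lemma \ref{lem:sym}(i), $(H_k-\alpha\mu_k)h\ge(1+\alpha)(\Sigma''-c_m)-2\xi$. Since $(1+r)/(1-\alpha r)\le\rho$,
\begin{equation}\label{eq:join}
\Sigma[a,b)=\Sigma'+(H_k+\mu_k)h+\Sigma''-c_m\ge\Sigma'+R(\Sigma''-c_m)-5\xi,
\end{equation}
where
\[
R=\frac{2+\alpha+r}{1-\alpha r}=\rho^2\,\frac{1-(2-\sqrt2)\eps}{1+\rho\eps-\eps^2/(2-\sqrt2)} .
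\]
For $\eps\le1/100$ we have $1-3\eps\le R/\rho^2\le1-2.8\eps$. As $\rho r=1-\rho\eps$, it follows that
\[
(1+\eps)Rr^2\le1-6\eps,\qquad R(1-6\eps)\ge\rho^2(1-9\eps)=\rho^2(1-6\eps_{k+1}).
\]
Insert the induction hypothesis and Lemma \ref{lem:sym}(ii) in (\ref{eq:join}). By the first inequality, $V_m$ has a nonnegative coefficient. By the second, the coefficient of $V_b$ is at least $\frac12(1-6\eps_{k+1})H_{k+1}^2$. Since $R<6$, the error is at most $(14\cdot16^k+17)\xi\le2\cdot16^{k+1}\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}\label{app:block}
\begin{proof}
We show that the whole block is controlled, treating both schemes together.

\emph{A reference point.} In case (a), let $y$ minimize $f(z)+D(z|w^0)/\tau$ over $\Delta^n$, and note that $\tau\ge8H$. In case (b), let $y=w^*$ and $\xi=0$, and omit every term divided by $\tau$. Put
\[
F_t=f_t-f(y)+\frac{D(w^t|w^0)-D(y|w^0)}\tau,\quad e_t=\|g^t-\nabla f(y)\|,\quad s=\nabla f(y)-\big(w^0\cdot\nabla f(y)\big)\one .
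\]
By assumption $F_0\le\beta$. In case (a), optimality gives $y=w^0e^{-\tau s}/\E_{w^0}e^{-\tau s}$. In both cases, optimality of $y$ and (\ref{eq:coco}) give
\[
F_t\ge8e_t^2+D(w^t|y)/\tau .
\]
Define $\nu=(-s-2\sqrt\beta)_+$ and $G_t=2e_t+6\sqrt\beta$. In case (a), $\log\E_{w^0}e^{-\tau s}=D(w^0|y)\le\tau\beta$, so
\[
\sum_{i:\nu_i>0}w_i^0e^{\tau\nu_i}\le e^{\tau\beta-2\tau\sqrt\beta}\le\xi .
\]
In case (b), $\min_is_i=\nabla f(y)\cdot(y-w^0)\ge-\beta$, so $\nu=0$. Thus (C2) holds in both cases, and $\E_{w^0}s_+=\E_{w^0}s_-\le2\sqrt\beta+\xi/\tau\le3\sqrt\beta$. We also have
\begin{equation}\label{eq:vs}
\|v^t-s+(s\cdot w^t)\one\|\le2e_t .
\end{equation}

\emph{The induction.} We prove for $t=0,\dots,N$ that (C1) holds for all steps before $t$, and that
\begin{equation}\label{eq:ind}
\sum_{j<t}\eta_je_j^2\le7H\beta,\qquad f_m\ge f_0-3\beta\quad\text{for all odd }m<t .
\end{equation}
This is trivial for $t=0$. Assume it for some $t$. Then $\sum_{j<t}\eta_jG_j^2\le128H\beta$. By Cauchy-Schwarz, an interval before $t$ with total at most $\rho^{k+1}$ has
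\[
\sum\eta_jG_j\le(128\rho^{k+1+K}\beta)^{1/2}\le\gamma_k,
\]
where we used the bound on $\beta$ and $\sqrt\rho>3/2$. The first $t$ steps are therefore controlled.

Suppose $t<N$. By (\ref{eq:exc}), $s\cdot w^t\le e^{\gamma_K}\E_{w^0}s_+\le4\sqrt\beta$, so (\ref{eq:vs}) gives (C1) at step $t$. If $t=0$, then $e_0^2\le\beta/8$ completes the induction step, so let $t\ge1$.

The first $t$ steps consist of pairs $(B_k,\mu_k)$ with strictly decreasing $k$. If $t$ is odd, these are followed by one copy of a still smaller $B_k$, and step $t$ is the corresponding $\mu_k$. Apply the second inequality of (\ref{eq:IJ}) on $[0,t)$, and split its last sum into these pieces. By Lemmas \ref{lem:join} and \ref{lem:sym}(ii), and $H_k^2\ge5\mu_k^2$, a pair whose last step is taken at time $m$ contributes
\[
\Sigma-c_m+(H_k+\mu_k)(f_m-f_0)\ge q_m-3\beta(H_k+\mu_k)-(2\cdot16^k+2)\xi,
\]
where $\Sigma$ is the surplus of its $B_k$. A final $B_k$ contributes at least $H_k(f_t-f_0)-2\cdot16^k\xi$. In case (a), Lemma \ref{lem:sym}(i) gives $D(w^t|w^0)=J\le2I+3\xi$. So in both cases
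\begin{equation}\label{eq:low}
f_t-f_0\ge F_t-\beta-(2I+3\xi)/\tau .
\end{equation}
The terms in $\xi$ add up to at most $16^{K+1}\xi\le\beta$. Using $\tau\ge8H$, we obtain
\begin{equation}\label{eq:prefix}
\frac34I+8\sum_{j<t}\eta_j\|g^j-g^0\|^2+Y\le4H\beta,\qquad
Y=\begin{cases}H_kF_t&t\text{ odd},\\ q_{t-1}&t\text{ even}.\end{cases}
\end{equation}
All terms on the left are nonnegative. Since $e_j^2\le2\|g^j-g^0\|^2+\beta/4$, it follows that $\sum_{j<t}\eta_je_j^2\le\frac54H\beta$.

If $t$ is odd, then $\eta_te_t^2\le H_kF_t/8\le H\beta/2$. Also $I\le\frac{16}3H\beta$, so (\ref{eq:low}) gives $f_t\ge f_0-3\beta$. If $t$ is even, then $\eta_t=1$ and $\eta_{t-1}\ge0.4$, so $e_{t-1}^2\le\frac{25}8H\beta$. Lemma \ref{lem:sym}(ii) gives
\[
e_t\le e_{t-1}+\tfrac1{16}\big(2\sqrt{q_{t-1}}+4\xi\big)\le2.3\sqrt{H\beta}.
\]
In both cases (\ref{eq:ind}) holds for $t+1$.

\emph{The conclusions.} The whole block is controlled, so Lemma \ref{lem:join} gives (a). For (b), combine (\ref{eq:IJ}) on $[0,N)$ with Lemmas \ref{lem:sym}(i) and \ref{lem:join}:
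\[
Hh\ge0.47H^2V_N+\tfrac1{96}d(w^0,w^N)^2+\tfrac14\eps_0Q+8\sum\eta_t\|g^t-g^0\|^2 .
\]
As $1/\eps_0\lesssim\sqrt H$, this gives the first three bounds in (\ref{eq:b1}). The fourth follows from $\Sigma[0,N)\ge0$.

By (\ref{eq:IJ}), $\sum\eta_t\delta_t\le H\beta+Q\lesssim H^{3/2}\beta$. Since $\eta_t\ge0.4$, we get $\sum\eta_t\delta_t^2\lesssim H^3\beta^2$, and (\ref{eq:center}) gives the first bound in (\ref{eq:b2}). Finally, $s_i=\min_js_j$ for $i\in S$. Hence (\ref{eq:vs}) and (C1) give $\|v^t\|_S\le G_t$, which proves the second.
\end{proof}

\subsection{Cross-Entropy Under the Linear Scheme}
Let $\Phi_t=-\sum_{i\in S}w_i^*\log w_i^t\ge0$. We first treat epoch zero.

\begin{lemma}\label{lem:warm}
Run the linear scheme with steps of size one from the uniform vector, with $\Lambda$ as in Theorem \ref{thm:lin}. The weights in $S$ stay positive, $1+\Phi_t\le\Lambda$ for all $t$, and $\delta_t\le2\Lambda/t$ for $t\ge2\Lambda$.
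\end{lemma}
\begin{proof}
Put $u=g^t\cdot(w^t-w^{t+1})=-v^t\cdot w^{t+1}$ and $z=\frac12\|w^{t+1}-w^t\|_1^2$. By the inequalities of Pinsker and Jensen,
\[
z+\log Z_t\le D(w^{t+1}|w^t)+\log Z_t=\E_{w^{t+1}}\log(1-v^t)\le\log(1+u).
\]
Hence $u\ge z$, and smoothness gives $\delta_t-\delta_{t+1}\ge u-z/16\ge0$. Substituting back gives $Z_t\le1+\delta_t-\delta_{t+1}$.

Let $e=\|g^t-\nabla f(w^*)\|\le1/8$ and $a=-\E_{w^*}v^t$. By (\ref{eq:coco}), $a\ge\delta_t+8e^2$. Since $\nabla f(w^*)$ is constant on $S$, we have $|v_i^t+a|\le2e$ there, so these weights stay positive. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
\[
\E_{w^*}\log(1-v^t)\ge\log(1+a)-\frac{4e^2}{(1+a)^2}\ge\log(1+\delta_t).
\]
Therefore $\Phi_t-\Phi_{t+1}\ge\log\frac{1+\delta_t}{1+\delta_t-\delta_{t+1}}\ge\frac{\delta_{t+1}}{1+\delta_t}$. Also $\log\frac{1+\delta_t}{1+\delta_{t+1}}\ge\frac{\delta_t-\delta_{t+1}}{1+\delta_t}$. Thus $1+\Phi_t+\log(1+\delta_t)$, which starts at no more than $\Lambda$, falls by at least $\delta_t/(1+\delta_t)$ in step $t$. Since $\delta_t$ is nonincreasing, $t\delta_t/(1+\delta_t)\le\Lambda$, and the claims follow.
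\end{proof}

For $i\in S$ write $\ell_i^t=-\log w_i^t$ and $\ell_i^{t+1}-\ell_i^t=x_i^t+r_i^t$. Since $0\le\log Z_t\le\E_{w^t}(x^t-1)_+\le q_t$, we have $0\le r_i^t\le(x_i^t)^2+q_t$ whenever $|x_i^t|\le1/2$. The next lemma bounds the accumulated remainder.

\begin{lemma}\label{lem:drift}
There is an absolute constant $C_1\ge1$ with the following property. Run $m$ consecutive blocks of order $K$ from a point $w^0$ that is positive on $S$, with $\delta_0\le\beta$ and $0<\beta\le10^{-9}\rho^{-3K}$. Assume that $v_i^t\le3/2$ whenever $w_i^t>0$, and that
\[
\omega:=H\sqrt\beta+H(mH\beta^2)^{1/3}\le1/C_1 .
\]
Then the weights in $S$ stay positive, and
\[
E:=\sum_{t<mN}\E_{w^*}r^t\le C_1\,\omega\,\bar\Phi,\qquad\text{where }\bar\Phi=1+\max_{0\le j\le m}\Phi_{jN}.
\]
\end{lemma}
\begin{proof}
The gap does not increase from block to block, so Theorem \ref{thm:block}(b) applies to each block with the same $\beta$. By (\ref{eq:b2}), $\|x^t\|_S\le1/2$, so the weights in $S$ stay positive and $E$ is finite. By (\ref{eq:center}) with $w'=w^*$, and (\ref{eq:coco}), every block endpoint $b$ has $\|v^b\|_S\le2\sqrt\beta$. Bounding the first block by (\ref{eq:b2}) and all the $q_t$ by (\ref{eq:b1}) gives
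\begin{equation}\label{eq:EU}
E\lesssim HU+H^2\beta,\qquad U=\sum_{N\le t<mN}\eta_t\E_{w^*}(v^t)^2 .
\end{equation}
To bound $U$, we may assume $m\ge2$. We compare $v^t$ with a piecewise constant vector of small total variation.

\emph{Windows.} For $b\in\{N,2N,\dots,(m-1)N\}$, let $h_b=f_{b-N}-f_b$. For a set $W$ of consecutive such times, let $\tau_W=H|W|$ and $h_W=\sum_{b\in W}h_b$. Split these times, from left to right, into maximal windows with $\tau_W^2h_W\le1$. Single times qualify, since $H^2\beta\le1$. We have $\sum\tau_W\le mH$ and $\sum h_W\le\beta$. In each window choose an anchor $a$ that minimizes $V_b$. By (\ref{eq:b1}) and Cauchy-Schwarz,
\[
\sum_{b\in W}d(w^{b-N},w^b)\lesssim\sqrt{\tau_Wh_W},\qquad H\sum_{b\in W}\sqrt{V_b}\lesssim\sqrt{\tau_Wh_W},\qquad V_a\lesssim h_W/\tau_W .
\]
Hence (\ref{eq:static}) and $\tau_W^2h_W\le1$ give
\[
H\sum_{b\in W}\|v^b-v^a\|^2\lesssim\tau_Wh_W+\tau_W^3h_W^2\lesssim(\tau_Wh_W^2)^{1/3}.
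\]
By H\"older's inequality, the last expression sums over the windows to at most $(mH\beta^2)^{1/3}\le\omega/H$.

For a step $t$ in the block that starts at $b\in W$, let $y^t=v^a$, where $a$ is the anchor of $W$. Using (\ref{eq:b2}) and $\omega\le1$,
\begin{equation}\label{eq:close}
\sum_{N\le t<mN}\eta_t\|v^t-y^t\|^2\lesssim H\beta+mH^3\beta^2+\omega/H\lesssim\omega/H .
\end{equation}

\emph{Total variation.} Let $W,W'$ be consecutive windows with anchors $a,a'$, and let $\sigma=\min(\tau_W,\tau_{W'})\ge1$. The bounds above give $d(w^a,w^{a'})\lesssim\sigma^{-1/2}$, $V_a+V_{a'}\lesssim\sigma^{-3}$ and $|f_a-f_{a'}|\le2\sigma^{-2}$. So (\ref{eq:static}) gives
\[
\|v^a-v^{a'}\|\lesssim1/\tau_W+1/\tau_{W'} .
\]
By maximality, $4\tau_W^2(h_W+h_{W'})>1$, that is, $1/\tau_W\lesssim(\tau_W(h_W+h_{W'})^2)^{1/3}$. By H\"older's inequality again, the sum of $1/\tau_W$ over all windows except the last is $\lesssim\omega/H$. The jump into the last window is at most $4\sqrt\beta$ in $\|\cdot\|_S$. Thus the total variation of $y^t$ in $\|\cdot\|_S$ is $\lesssim\omega/H$, and so is $\max_t\|y^t\|_S$.

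\emph{Summation by parts.} On $S$ we have $(v^t)^2\le2y^tv^t+(v^t-y^t)^2$ and $\eta_tv^t=\ell^{t+1}-\ell^t-r^t$. Therefore
\[
U\le2\sum_t\E_{w^*}\big[y^t(\ell^{t+1}-\ell^t)\big]+2E\max_t\|y^t\|_S+\sum_t\eta_t\|v^t-y^t\|^2 .
\]
The vector $y^t$ changes only at block endpoints, where $\ell^t\ge0$ and $\E_{w^*}\ell^t\le\bar\Phi$. Summation by parts bounds the first sum by a constant times $\bar\Phi\omega/H$. With (\ref{eq:EU}) and (\ref{eq:close}), we get $E\lesssim\omega\bar\Phi+\omega E$. The last term is absorbed when $C_1$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}\label{app:lin}
\begin{proof}
Let $A_t=\sum_{j<t}\eta_j$ and $\Psi_t=1+\Phi_t+A_t\delta_t$. For $C_0\ge9$, Lemma \ref{lem:warm} gives $\Psi_M\le3\Lambda$ and $\delta_{M-1}\le1/4$. If $w_i^t>0$ for some $t\ge M$, then index $i$ survived step $M-1$, so $v_i^{M-1}<1$. By (\ref{eq:center}),
\[
v_i^t\le1+\delta_{M-1}+\tfrac14\le\tfrac32 .
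\]

We show by induction on $K\ge1$ that $\Psi\le4\Lambda$ at all block endpoints of epoch $K$. At its start, $A\ge0.99M(6\rho)^{K-1}$, so the gap is at most $\beta_K=60\Lambda/(M(6\rho)^K)$. With $m=6^KM$, the quantities in Lemma \ref{lem:drift} satisfy
\[
\rho^{3K}\beta_K\le\frac{60}{C_0}\Big(\frac{\rho^2}6\Big)^K,\qquad \omega_K\lesssim C_0^{-1/3}\Big(\frac{\rho^2}6\Big)^{K/3}.
\]
Since $\rho^2<6$, we can fix $C_0$ so that $\rho^{3K}\beta_K\le10^{-9}$ for all $K\ge1$ and $\sum_KC_1\omega_K\le1/4$. Lemma \ref{lem:drift} then applies to epoch $K$, and the weights in $S$ stay positive.

By convexity, $\Phi_{t+1}-\Phi_t\le-\eta_t\delta_t+\E_{w^*}r^t$. The gap does not increase across a block. By the last bound in (\ref{eq:b1}), a block therefore increases $\Psi$ by at most its share of $E$. Hence, with maxima over the block endpoints of the epoch,
\[
\max\Psi\le\Psi_{\mathrm{start}}+C_1\omega_K\max\Psi .
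\]
Iterating over the epochs gives $\max\Psi\le3\Lambda\prod_{k=1}^K(1-C_1\omega_k)^{-1}\le4\Lambda$. This closes the induction and proves $f(w)-f(w^*)\le4\Lambda/A$.

If the method is stopped in epoch $K\ge1$, then $T\le3M\cdot12^K$ and $A\ge0.99M(6\rho)^{K-1}$. As $6\rho=12^{\kappa'}$, we get $T^{\kappa'}\lesssim AM^{\kappa'-1}$. Substituting $M\lesssim\Lambda^2$ and undoing the scaling of $f$ gives the second inequality. The statement about supports holds because $w^*$ was an arbitrary solution.
\end{proof}

\end{document}
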